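# On the optimality of divisible statistics: when no symmetric test for grouped data can do better

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most tests for grouped data add up one function of each frequency. These divisible statistics have long been compared with one another. Outside special problems, it has not been known how much power is lost by using them at all, because the best test that ignores the order of the bins involves a ratio of permanents.

We show that, for sparse Poisson data, nothing is lost. Uniformly over all alternatives, a single divisible statistic asymptotically attains the power of the best symmetric test. The null hypothesis need not be uniform, the alternative is arbitrary, and the optimal statistic is obtained by matrix scaling.

Under a uniform null, the result holds for every relation between a growing sample size and a growing number of bins, except in the birthday and coupon collector windows, where we prove that it fails. We also give a necessary and sufficient condition for an alternative to be detectable.

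## 1. Introduction

For equiprobable bins, Pearson's $\chi^2$, the likelihood ratio and the number of empty cells share one form. Given frequencies $\nu_1,\dots,\nu_K$, each can be written as
$$
G=\sum_{k=1}^K g(\nu_k)=\sum_{z\ge0}g(z)N_z,\qquad N_z=\#\{k:\nu_k=z\}. \tag{1}
$$
Such sums are called divisible statistics (Medvedev, 1970; Khmaladze, 1984), and $N=(N_z)$ is called the spectrum. Algeri and Khmaladze (2024) represent divisible statistics as the linear functionals of a localized spectrum, which they propose as the counterpart of the empirical process for grouped data.

For i.i.d. observations, linear functionals of the empirical process include every log-likelihood ratio, and hence every most powerful test. This article asks whether the same is true of the spectrum.

If the alternative specifies which bin has which mean, the log-likelihood ratio is a weighted linear statistic. Often it does not. The positions of faint sources in an image are unknown, and a model for word or species abundances does not say which word or species is which. The relevant likelihood ratio is then that of $N$. It is a ratio of two sums over $K!$ permutations, and its logarithm is not of the form (1).

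***Optimality within the class and in the worst case.*** Holst (1972) and Ivchenko and Medvedev (1979) showed that Pearson's statistic is the best statistic (1) against small, smooth departures from uniformity. Gupta and Price (2022) also optimize within this class. Ermakov (1998) and Kipnis (2023) obtained exact minimax results among all tests of uniformity; these concern the least favourable alternative at a given distance. In estimation, linear functionals of the spectrum are nearly minimax (Valiant and Valiant, 2011). None of these results determines the best test against an arbitrary alternative.

***Permutation mixtures.*** In compound decision problems, separable rules are asymptotically as good as symmetric ones (Hannan and Robbins, 1955; Greenshtein and Ritov, 2009). Han and Niles-Weed (2024) bound the $\chi^2$ divergence between a randomly permuted sample and its i.i.d. counterpart. For a non-uniform null this divergence generally does not vanish, so the i.i.d. approximation does not give the right power. Their bounds for Poisson families also require bounded means, whereas an alternative may place a few large means near the detection limit.

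***Divisible statistics against all alternatives.*** Under two conditions on the null hypothesis alone, we prove a dichotomy. Either a divisible statistic separates the alternative from the null, or the log-likelihood ratio of the spectrum is itself asymptotically divisible (Theorem 1). Consequently,
$$
\sup_{\text{all alternatives}}\bigl\{\text{best symmetric power}-\text{best divisible power}\bigr\}\longrightarrow0
$$
(Theorem 2). Both conditions hold throughout the sparse regime of Algeri and Khmaladze (2024). The second requires that no $N_z$ with $z$ fixed has an expectation of order one, and Theorem 3 shows that it is sharp.

The proof tilts the null until its expected spectrum equals that of the alternative. For Poisson frequencies, the covariances then agree asymptotically as well, and these two moments determine the law of $N$ in total variation.

## 2. Modeling framework

Let $\nu_1,\dots,\nu_K$ be independent Poisson variables, with positive means $m_k$ under $H_0$ and $\tilde m_k$ under the alternative. Both vectors may depend on $K$, and limits are taken as $K\to\infty$. Write $p(z|t)$ for the Poisson probabilities with mean $t$, and set
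$$
p_k=p(\cdot|m_k),\quad \tilde p_k=p(\cdot|\tilde m_k),\quad \lambda_z=\sum_kp_k(z),\quad \tilde\lambda_z=\sum_k\tilde p_k(z),\quad T=\sum_km_k .
$$
Sequences indexed by $z$ are also treated as measures. Let $P$ and $\tilde P$ be the two laws of $N$, and let $E$ denote expectation under $H_0$. The likelihood ratio is
$$
\Lambda=\frac{d\tilde P}{dP}=\frac{\operatorname{per}[\tilde p_k(\nu_l)]_{k,l}}{\operatorname{per}[p_k(\nu_l)]_{k,l}} .
$$

**Definition 1.** A test is *symmetric* if its rejection probability is a function of $N$. It is *divisible* if its rejection probability is a non-decreasing function of a statistic (1), where $g$ may depend on $K$. For a fixed $\alpha\in(0,1)$, denote by $\beta^{\rm sym}(\tilde m)$ and $\beta^{\rm div}(\tilde m)$ the suprema of the power at $\tilde m$ over the level $\alpha$ tests of each kind.

When the $m_k$ are equal, averaging over permutations shows that $\beta^{\rm sym}(\tilde m)$ is the largest power that *any* level $\alpha$ test can guarantee against all rearrangements of $\tilde m$. Both suprema are continuous in $\tilde m$, so excluding zero means costs nothing.

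Let $m_-$ and $m_+$ be the smallest and largest null means. Our assumptions are
$$
\sqrt{m_+}-\sqrt{m_-}\le b\quad\text{for a constant } b, \tag{A}
$$
$$
\min(\lambda_z,1/\lambda_z)\to0\quad\text{for every fixed } z\ge0. \tag{B}
$$

***Example I.*** Both conditions hold if the null means are bounded and a growing number of them exceed some positive constant. This includes the regime $T/K\to c\in(0,\infty)$ with any bounded null density. Arbitrarily many further bins may have negligible means, as rare words do.

***Example II.*** Under a uniform null, (A) always holds. If $T\to\infty$, condition (B) fails exactly when, along a subsequence,
$$
T\asymp K^{1-1/z}\ \ (z\ge2)\qquad\text{or}\qquad T/K=\log K+z\log\log K+O(1)\ \ (z\ge0) \tag{2}
$$
for some integer $z$. These are the birthday and coupon collector windows, in which $N_z$ has a Poisson limit (Kolchin et al., 1978).

We record some elementary bounds. Put $w_z=p(z|z)=\max_tp(z|t)$. Then $w_z\le(1+z)^{-1/2}$ and $\max_zp(z|t)\le t^{-1/2}$. Comparison with an integral gives
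$$
w\{z:x_1\le\sqrt z\le x_2\}\le\min(1,1/x_1)+2(x_2-x_1). \tag{3}
$$
Since $p(z|t)$ is unimodal in $t$, each $p_k(z)$ is at least $\omega_z=\min\{p(z|m_-),p(z|m_+)\}$. Under (A), the Hellinger affinity of these two laws is at least $e^{-b^2/2}$. Le Cam's inequality and (3) therefore give
$$
\sum_z\omega_z\ge\delta:=\tfrac12e^{-b^2},\qquad \sum_z\max_kp_k(z)\le3+2b. \tag{4}
$$
Under (A), every subsequence has a further subsequence that is either *sparse* ($m_+$ is bounded) or *dense* ($m_-\to\infty$ and $m_+/m_-\to1$). Throughout, $C$ denotes constants that do not depend on $K$.

## 3. Two moments determine the law of the spectrum

Let $q_1,\dots,q_K$ be probability vectors on a finite set $Z$, which may depend on $K$. Denote by $\mathcal L(q)$ the law of the spectrum of independent draws from them. Suppose $\eta=\sum_kq_k$ is positive, and define
$$
a_k=\bigl(q_k(z)/\sqrt{\eta_z}\bigr)_{z\in Z},\qquad M=\sum_ka_ka_k^{\sf T}. \tag{5}
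$$
The spectrum has mean $\eta$, and $(N_z/\sqrt{\eta_z})$ has covariance $I-M$. We use the Euclidean norm for vectors and the Hilbert–Schmidt norm for matrices.

**Proposition 1.** *Let $(q_k)$ and $(q_k')$ have the same sum $\eta$, and define $a_k',M'$ from $(q_k')$ as in (5). Suppose that*

1. *$\max_k(\|a_k\|+\|a_k'\|)\to0$;*
2. *$\operatorname{tr}M+\operatorname{tr}M'=O(1)$;*
3. *the second largest eigenvalue of $M'$ is bounded away from one;*
4. *$\|M-M'\|\to0$.*

*Then $\|\mathcal L(q)-\mathcal L(q')\|_1\to0$.*

The proposition needs no bound on $|Z|$ and no lower bound on the variances of the $N_z$, unlike normal approximations such as that of Daskalakis et al. (2016). Related limits for permanents were found by McCullagh (2014) and Harchaoui et al. (2024). The combination of complex Gaussian variables with the arithmetic–geometric mean inequality below follows Han and Niles-Weed (2024).

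*Proof.* Let $f=\eta/K$ and $e=\sqrt f$. Write $\sqrt K a_k=e+\psi_k$. Then $\psi_k\perp e$, $\sum_k\psi_k=0$, and
$$
S:=K^{-1}\sum_k\psi_k\psi_k^{\sf T}=M-ee^{\sf T}.
$$
Primes denote the same objects for $q'$. By conditions 3 and 4, the eigenvalues of $S$ and $S'$ are eventually bounded away from one.

Let $\zeta=(\zeta_z)$ have independent standard complex Gaussian coordinates. Put $\zeta_0=e^{\sf T}\zeta$ and $\xi_k=\psi_k^{\sf T}\zeta$, so that $\zeta_0$ is independent of all the $\xi_k,\xi_k'$. We have
$$
\prod_k(\zeta_0+\xi_k)=\sum_N\mathcal L(q)(N)\prod_z\bigl(\zeta_z/\sqrt{f_z}\bigr)^{N_z}.
$$
The monomials $\prod_z\zeta_z^{N_z}$ are orthogonal, with squared norms $\prod_zN_z!$. Let $\mathcal M$ be the multinomial law with parameters $K$ and $f$. The Cauchy–Schwarz inequality gives
$$
\|\mathcal L(q)-\mathcal L(q')\|_1^2\le\sum_N\frac{[\mathcal L(q)(N)-\mathcal L(q')(N)]^2}{\mathcal M(N)}=E^*|U-U'|^2. \tag{6}
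$$
Here $U=\prod_k(1+\xi_k/\zeta_0)$, and $E^*$ is expectation under the Gaussian law weighted by $|\zeta_0|^{2K}/K!$. Under $E^*$, the variable $\Gamma=|\zeta_0|^2$ has the gamma distribution with shape $K+1$, so $\Gamma/K\to1$ in probability. The $\xi_k,\xi_k'$ keep their joint law and remain independent of $\zeta_0$.

The variable $Y=K^{-1}\sum_k|\xi_k|^2$ has mean $\operatorname{tr}S=O(1)$. Moreover,
$$
E^*\max_k|\xi_k|^4/K^2\le2\sum_k\|a_k\|^4\to0 .
$$
Since $\sum_k\xi_k=0$, expanding the logarithms yields
$$
U=\exp\Bigl\{-\frac{K}{2\zeta_0^2}\,\zeta^{\sf T}S\zeta+o_P(1)\Bigr\},\qquad |\zeta^{\sf T}S\zeta|\le Y.
$$
The same holds for $U'$, and $E^*|\zeta^{\sf T}(S-S')\zeta|^2=2\|M-M'\|^2\to0$. Hence $U-U'\to0$ in probability.

It remains to prove that $|U|^2$ and $|U'|^2$ are uniformly integrable. The arithmetic–geometric mean inequality and $\sum_k\xi_k=0$ give $|U|^2\le(1+Y/\Gamma)^K$. For a constant $y\ge0$,
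$$
E^*(1+y/\Gamma)^K=\sum_{j\le K}y^j/j!\le e^y. \tag{7}
$$
Thus $E^*[|U|^2;Y>y]\le E^*[e^Y;Y>y]$. This tends to zero as $y\to\infty$, uniformly in large $K$, because $E^*e^{tY}=\det(I-tS)^{-1}$ is bounded for some $t>1$.

On $\{Y\le y\}$ we have $|U|^2\le(1+y/\Gamma)^K$. This bound converges to $e^y$ in probability and, by (7) and Scheffé's lemma, in mean. Hence $|U|^2$ is uniformly integrable, and so is $|U'|^2$. The right-hand side of (6) tends to zero. ∎

## 4. The likelihood ratio of the spectrum as a divisible statistic

Conditions (A) and (B) are assumed throughout this section.

### 4.1. On the range of the frequencies

We first identify the values of $z$ that can occur under $H_0$. The role of (B) is to make the edge of this range thin, so that no single bin, whatever its mean, is likely to land on it.

**Proposition 2.** *There are finite sets $F\subset Z\subset\{0,1,\dots\}$, depending only on the null, such that*
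$$
\lambda(Z^c)\to0,\qquad w(F)\to0,\qquad \max_{z\in Z\setminus F}\frac{w_z}{\lambda_z}\to0,\qquad r_K:=\max_{k,\,z\in Z}\frac{p_k(z)}{\lambda_z}\to0 .
$$

*Proof.* Let $I(y,t)=y\log(y/t)-y+t$, so that
$$
(\sqrt y-\sqrt t)^2\le I(y,t)\le(y-t)^2/t .
$$
Then $\lambda_z/w_z=\rho(z)$, where $\rho(y)=\sum_ke^{-I(y,m_k)}$ for real $y\ge0$. Let $d(y)$ be the distance from $\sqrt y$ to $[\sqrt{m_-},\sqrt{m_+}]$. Since $\partial_yI=\log(y/t)$, the function $\rho$ decreases as $y$ moves away from $[m_-,m_+]$, and
$$
\Bigl|\frac{d\log\rho}{d\sqrt y}\Bigr|\ge4\sqrt y\log\Bigl(1+\frac{d(y)}{\sqrt y}\Bigr)\ge2\min\{\sqrt y,d(y)\}. \tag{8}
$$

For fixed $L>1$, let $F_L$ be the set of integers with $1/L\le\rho(z)\le L$. By (B), the smallest element of $F_L$ tends to infinity, where the minimum of an empty set is $\infty$. The minimum of $d$ over $F_L$ also tends to infinity. In the sparse case this is immediate. In the dense case it holds because $\rho(z)\ge K/C$ wherever $d(z)$ is bounded.

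We can therefore choose $L_K\to\infty$, with $L_K\le K$, so slowly that $\min\{\sqrt z,d(z)\}\ge L_K$ on $F:=F_{L_K}$. Set
$$
Z=\{z:\rho(z)\ge1/L_K\}.
$$
By (8), the set $F$ lies in two intervals, each of length at most $(\log L_K)/L_K$ on the square-root scale. Hence $w(F)\to0$ by (3). On $Z\setminus F$ we have $p_k(z)/\lambda_z\le w_z/\lambda_z\le1/L_K$. On $F$ we have $p_k(z)/\lambda_z\le L_Ke^{-L_K^2}$.

Finally, the set $\{0\}\cup\{z:d(z)\le1\}$ has bounded $w$-measure. Outside it, (8) shows that $\rho$ falls by a factor of at least $e^2$ for each unit step of $\sqrt z$ away from the null means. By (3), $\lambda(Z^c)=\sum_{z\notin Z}w_z\rho(z)\le C/L_K$. ∎

Let $B$ be the event that all frequencies lie in $Z$, so that $P(B)\to1$. Under the alternative and given $B$, the frequencies remain independent. Define
$$
\kappa=\tilde P(B)=\prod_k\tilde p_k(Z),\qquad q_k=\tilde p_k(\cdot\mid Z),\qquad \eta=\sum_kq_k ,
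$$
with $\eta_z=0$ outside $Z$. We measure the size of the alternative by
$$
D=H^2+\log(1/\kappa),\qquad H^2=\sum_{z\ge0}\bigl(\sqrt{\eta_z}-\sqrt{\lambda_z}\bigr)^2 .
$$
Two bounds will be used repeatedly:
$$
q_k\le\tilde p_k/\kappa\le w/\kappa,\qquad \sum_k\|q_k-\tilde p_k\|_1\le2\log(1/\kappa), \tag{9}
$$
$$
|\eta_z-\lambda_z|\le2\sqrt{\lambda_z}\,\bigl|\sqrt{\eta_z}-\sqrt{\lambda_z}\bigr|+\bigl(\sqrt{\eta_z}-\sqrt{\lambda_z}\bigr)^2. \tag{10}
$$

### 4.2. Matching the first moments

A strictly positive matrix can be given any positive row and column sums with equal totals by rescaling its rows and columns (Sinkhorn, 1967). Hence there are numbers $u_k$, with $\min_ku_k=1$, and a function $g$ on $Z$ such that
$$
q_k'(z)=u_k\,p_k(z)\,e^{g(z)},\qquad \sum_{z\in Z}q_k'(z)=1,\qquad \sum_kq_k'(z)=\eta_z. \tag{11}
$$
This $g$ defines the optimal statistic. It can be computed by normalizing rows and columns in turn.

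Let $a_k,M$ and $a_k',M'$ be given by (5) for $q$ and $q'$. We compare both with their null counterparts
$$
a_k^0=\bigl(p_k(z)/\sqrt{\lambda_z}\bigr)_{z\in Z},\qquad M^0=\sum_ka_k^0a_k^{0\sf T}.
$$
By (4), $\operatorname{tr}M^0\le3+2b$.

**Proposition 3.** *Suppose $D=O(1)$. Then*
$$
\varepsilon_K:=\max_k\sum_{z\ge0}p_k(z)\,|\eta_z/\lambda_z-1|\to0,\qquad \max_ku_k=1+O(\varepsilon_K).
$$
*Moreover, $\max_k\|a_k'\|\to0$, $\operatorname{tr}M'=O(1)$, $\|M'-M^0\|\to0$, and condition 3 of Proposition 1 holds.*

*Proof.* By (10) and the Cauchy–Schwarz inequality,
$$
\varepsilon_K\le\lambda(Z^c)+2H\sqrt{r_K}+H^2r_K\to0 .
$$
For every $z\ge0$, put $\bar u_z=\sum_ku_kp_k(z)/\lambda_z$. The constraints in (11) read
$$
e^{g(z)}=\frac{\eta_z}{\lambda_z\bar u_z}\quad(z\in Z),\qquad \frac1{u_k}=\sum_zp_k(z)\frac{\eta_z}{\lambda_z}\frac1{\bar u_z}. \tag{12}
$$
Let $\sigma=1-1/\max_ku_k$. All the numbers $1/\bar u_z$ lie in $[1-\sigma,1]$, and $1/u_k$ is within $\varepsilon_K$ of $\sum_zp_k(z)/\bar u_z$. By (4), any two of these averages differ by at most $(1-\delta)\sigma$. Thus $\sigma\le(1-\delta)\sigma+2\varepsilon_K$, that is, $\sigma\le2\varepsilon_K/\delta$. In particular, uniformly in $k$ and $z\in Z$,
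$$
q_k'(z)=(1+o(1))\,p_k(z)\,\eta_z/\lambda_z. \tag{13}
$$

It follows that $\|a_k'\|^2\le(1+o(1))r_K\to0$. Also
$$
\sum_k\sum_{z\in Z}\frac{p_k(z)^2}{\lambda_z^2}\bigl(\sqrt{\eta_z}-\sqrt{\lambda_z}\bigr)^2\le r_KH^2\to0 .
$$
Together with (13), this gives $\sum_k\|a_k'-a_k^0\|^2\to0$. Hence $\operatorname{tr}M'=O(1)$ and $\|M'-M^0\|\to0$.

The matrix $M'$ is similar to the stochastic matrix with entries $\sum_kq_k'(y)q_k'(z)/\eta_y$, whose rows are mixtures of the $q_k'$. By (4) and (13), these rows have a common component of mass at least $\delta-o(1)$. Doeblin's bound shows that the second eigenvalue is at most $1-\delta+o(1)$. ∎

### 4.3. The second moments follow the first

The next step uses the Poisson form of the alternative. Its main difficulty is that the $\tilde m_k$ are unrestricted.

**Proposition 4.** *Suppose $D=O(1)$. Then $\max_k\|a_k\|\to0$, $\operatorname{tr}M=O(1)$ and $\|M-M^0\|\to0$.*

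*Proof.* We may pass to a subsequence that is sparse or dense, and along which each fixed $z$ is eventually inside or eventually outside $Z$. Note that $\kappa$ is bounded away from zero.

*Step 1: removing the edge.* For fixed $\gamma>0$, the set where $|\eta_z/\lambda_z-1|>\gamma$ has bounded $\lambda$-measure, since $H=O(1)$. By Proposition 2, its intersection with $Z$ has $w$-measure $o(1)$. Letting $\gamma\to0$ slowly, we obtain $Z_0\subset Z\setminus F$ such that
$$
w(Z\setminus Z_0)\to0,\qquad \max_{z\in Z_0}|\eta_z/\lambda_z-1|\to0 .
$$
Every fixed $z\in Z$ eventually belongs to $Z_0$ and has $\lambda_z\to\infty$.

By (9), the coordinates in $Z\setminus Z_0$ contribute $o(1)$ to both $\sum_k\|a_k\|^2$ and $\sum_k\|a_k^0\|^2$. On $Z_0$, the ratio $q_k(z)/\eta_z\le Cw_z/\lambda_z$ tends to zero uniformly. Hence $\max_k\|a_k\|\to0$.

*Step 2: distant means.* Fix a large $R$, and call bin $k$ distant if $d(\tilde m_k)>R$. We claim that
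$$
\limsup_K\sum_{k\ \rm distant}\|a_k\|^2\le C/R, \tag{14}
$$
with $C$ independent of $R$. For a set $J$ of bins, write $\eta^J=\sum_{k\in J}q_k$. The contribution of $J$ on $Z_0$ is at most
$$
\sum_{z\in Z_0}\frac{\eta^J_z}{\eta_z}\max_{k\in J}q_k(z). \tag{15}
$$

Let $J=\{k:\tilde m_k>t\}$, with $t=(\sqrt{m_+}+R)^2$. The Poisson formula gives, for $y<z$ in $Z$,
$$
\eta^J_y/\lambda_y\le(m_+/t)^{z-y}\,\eta^J_z/\lambda_z .
$$
Taking $z=\max Z_0$ and summing over $y$ yields $\sum_{y\in Z_0}\eta_y^J/\eta_y\le3/(1-m_+/t)$ for large $K$. Since $q_k\le1/(\kappa\sqrt t)$ on $J$, the sum (15) is at most $3/(\kappa R)$. In the sparse case there are no other distant bins once $R$ is large.

In the dense case, we treat small means by the same geometric series, started from $\min Z_0$. Put $t'=(\sqrt{m_-}-R)^2$. The bins with $m_-/4\le\tilde m_k<t'$ contribute at most
$$
\frac{2}{\kappa\sqrt{m_-}}\cdot\frac3{1-t'/m_-}\le\frac6{\kappa R}.
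$$
For $J=\{k:\tilde m_k<m_-/4\}$ we have $\sum_{z\in Z_0}\eta^J_z/\eta_z\le4$. By (9), the terms of (15) with $z\ge R^2$ then total at most $4/(\kappa R)$.

It remains to consider a fixed $z<R^2$ in $Z$. Since $\rho$ increases below $m_-$, both $z+1$ and $z+2$ lie in $Z$, and hence eventually in $Z_0$. Give the point $\tilde m_k/m_-$ the weight $q_k(z)/\eta_z$. By the identity of Robbins (1956), the $j$th moment of this distribution is
$$
\frac{(z+j)!\,\eta_{z+j}}{z!\,\eta_z\,m_-^j}\sim\frac{(z+j)!\,\lambda_{z+j}}{z!\,\lambda_z\,m_-^j}\to1,\qquad j=1,2 .
$$
Chebyshev's inequality gives $\eta^J_z/\eta_z\to0$. This proves (14).

*Step 3: the sparse case.* The bins that are not distant have bounded means. Their contribution to $M(z,z)$ is at most $\kappa^{-1}\max_{s\le C_R}p(z|s)$, which is summable in $z$. With (14), this shows that $\operatorname{tr}M=O(1)$ and
$$
\lim_{n\to\infty}\limsup_K\sum_{z>n}M(z,z)=0 .
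$$
The same holds for $M^0$. Since $M(y,z)^2\le M(y,y)M(z,z)$, and likewise for $M^0$, it suffices to compare the entries for fixed $y\le z$ in $Z$.

Let $\pi$ put mass $p_k(z)/\lambda_z$ at $m_k$, and let $\tilde\pi$ put mass $\tilde p_k(z)/\lambda_z$ at $\tilde m_k$. For each $j\ge0$, their $j$th moments differ by
$$
\frac{(z+j)!}{z!}\,\frac{\tilde\lambda_{z+j}-\lambda_{z+j}}{\lambda_z}=O\Bigl(\frac{1+\sqrt{\lambda_{z+j}}}{\lambda_z}\Bigr)\to0 .
$$
Here we used (9), (10), $\lambda_{z+j}=O(\lambda_z)$ and $\lambda_z\to\infty$. The measures $\pi$ live on a fixed bounded interval. By the method of moments, $\pi$ and $\tilde\pi$ have the same weak limits along subsequences.

Integrating the bounded continuous function $p(y|\cdot)$ and using (9), we obtain
$$
\sum_kq_k(y)q_k(z)=\sum_kp_k(y)p_k(z)+o(\lambda_z).
$$
Since $\lambda_z=O(\lambda_y)$, $\eta_y\sim\lambda_y$ and $\eta_z\sim\lambda_z$, it follows that $M(y,z)-M^0(y,z)\to0$.

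*Step 4: the dense case.* Along a further subsequence, the empirical distributions of $2(\sqrt{m_k}-\sqrt{m_-})$ and $2(\sqrt{\tilde m_k}-\sqrt{m_-})$ converge on $[-\infty,\infty]$. The first limit is supported in $[0,2b]$.

If $\nu$ is Poisson with mean $t$ and $2(\sqrt t-\sqrt{m_-})\to x$, then $2(\sqrt\nu-\sqrt{m_-})$ converges to $\mathcal N(x,1)$, or to $x$ if $x$ is infinite. By (9) and (10), $\sum_z|\tilde\lambda_z-\lambda_z|=O(\sqrt K)$. The two limit distributions therefore have the same convolution with $\mathcal N(0,1)$, and so they are equal.

Relabel each vector of means in increasing order; this changes neither $M$ nor $M^0$. Then $\sqrt{\tilde m_k}-\sqrt{m_k}\to0$ uniformly outside a set of $o(K)$ exceptional indices. Now use
$$
\frac K{\lambda_z}\le\frac1{p(z|m_-)}+\frac1{p(z|m_+)},\qquad \sum_z\frac{p(z|s)p(z|t)}{p(z|m)}=e^{(s-m)(t-m)/m}.
$$
These give $\sum_zp(z|s)^2/\lambda_z\le C_R/K$ whenever $d(s)\le R$. For non-exceptional $k$ they give, uniformly,
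$$
\sum_z\bigl(\tilde p_k(z)-p_k(z)\bigr)^2/\lambda_z=o(1/K).
$$
For bins that are not distant, the Cauchy–Schwarz inequality gives $\tilde p_k(Z^c)^2\le C_R\lambda(Z^c)/K$. Hence $a_k(z)=(1+o(1))\tilde p_k(z)/\sqrt{\lambda_z}$ uniformly on $Z_0$ for these bins.

Combining these bounds with Step 1 and (14), we find $\limsup_K\sum_k\|a_k-a_k^0\|^2\le C/R$. Letting $R\to\infty$ completes the proof. ∎

### 4.4. The representation

**Theorem 1.** *Assume (A) and (B). For every sequence of alternatives with $D=O(1)$,*
$$
E\bigl[\mathbf 1_B\,|\Lambda-\Lambda^*|\bigr]\to0,\qquad\text{where}\quad \Lambda^*=\kappa\Bigl(\prod_ku_k\Bigr)\exp\Bigl\{\sum_kg(\nu_k)\Bigr\}
$$
*and $u_k,g$ are given by (11).*

*Proof.* The restriction of $\tilde P$ to $B$ is $\kappa\mathcal L(q)$. The density of $\prod_kq_k'$ with respect to $\prod_kp_k$ is $\mathbf 1_B\Lambda^*/\kappa$. This is a function of $N$, so it is also the density of $\mathcal L(q')$ with respect to $P$. The expectation therefore equals $\kappa\|\mathcal L(q)-\mathcal L(q')\|_1$. Propositions 3 and 4 verify the conditions of Proposition 1. ∎

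***Example II (continued).*** Under a uniform null, all $u_k$ equal one and $g(z)=\log(\eta_z/\lambda_z)$. Under a non-uniform null, (12) contains the further factor $1/\bar u_z$. It accounts for the means being permuted rather than drawn independently.

## 5. On the power of divisible statistics against all alternatives

### 5.1. A single divisible statistic is most powerful

**Theorem 2.** *Under (A) and (B), for every $\alpha\in(0,1)$,*
$$
\sup_{\tilde m\in[0,\infty)^K}\bigl\{\beta^{\rm sym}(\tilde m)-\beta^{\rm div}(\tilde m)\bigr\}\to0 .
$$

*Proof.* It suffices to consider sequences of positive alternatives in three cases: $\kappa\to0$; $\kappa$ bounded away from zero and $H\to\infty$; and $D=O(1)$. In each case we define $g$ on $Z$. Outside $Z$ we give it a constant value so large that $G$ is greater on $B^c$ than anywhere on $B$.

If $\kappa\to0$, take $g=0$ on $Z$ and reject on $B^c$. Both error probabilities tend to zero.

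If $H\to\infty$, take $g=(\eta-\lambda)/(\eta+\lambda)$ on $Z$. The means of $\sum_{z\in Z}g(z)N_z$ under $\mathcal L(q)$ and $P$ differ by
$$
\Delta=\sum_{z\in Z}\frac{(\eta_z-\lambda_z)^2}{\eta_z+\lambda_z}\ge H^2-o(1),
$$
and both variances are at most $\Delta$. Reject when $G$ exceeds the midpoint of the two means, a region that includes $B^c$ if the constant is large enough. By Chebyshev's inequality, both error probabilities tend to zero.

If $D=O(1)$, take $g$ from (11), and let $\phi^*$ be the randomized threshold test of size $\alpha$ based on $G$. For large $K$ it equals one on $B^c$. Let $\phi$ be any symmetric test of level $\alpha$. The size of $(1-P(B^c)/\alpha)\phi\mathbf 1_B$ is at most that of $\phi^*\mathbf 1_B$. Applying the Neyman–Pearson lemma to $\Lambda^*$ on $B$ gives
$$
E[\phi\Lambda]\le E[\phi^*\Lambda]+P(B^c)/\alpha+2E\bigl[\mathbf 1_B|\Lambda-\Lambda^*|\bigr].
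$$
The last two terms tend to zero by Proposition 2 and Theorem 1. ∎

The theorem extends to partial information on location. Divide the bins into a fixed number of regions, each of growing size and satisfying (A) and (B), and observe the spectrum of each region. This amounts to observing the random measure of Algeri and Khmaladze (2024) at a fixed resolution. Any number of further bins, with arbitrary means, may be observed individually.

If $D\to\infty$ in one region, that region yields a consistent test. Otherwise the approximations of Theorem 1 multiply across regions, and the individual bins contribute an exactly linear log-likelihood ratio. The best power is therefore again attained by one statistic $\sum_kg_k(\nu_k)$. Here $g_k$ is common to the bins of each region and equals $+\infty$ outside that region's set $Z$.

### 5.2. Which alternatives can be detected

Detection boundaries are usually derived for particular families of alternatives, as in Arias-Castro and Wang (2015). Valiant (2011) gave a general sufficient condition for indistinguishability when all means are small. The next criterion is necessary and sufficient, and it applies to every alternative.

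**Proposition 5.** *Under (A) and (B), the total variation distance between $P$ and $\tilde P$ tends to one if and only if $D\to\infty$. It tends to zero if and only if $D\to0$.*

*Proof.* If $D\to\infty$, the proof of Theorem 2 provides a consistent test. By passing to subsequences, we may now assume $D=O(1)$. We show that
$$
H^2\le\sum_k\sum_{z\ge0}\Bigl(\sqrt{q_k'(z)}-\sqrt{p_k(z)}\Bigr)^2\le CH^2. \tag{16}
$$
The lower bound is the triangle inequality in $\mathbb R^K$, applied for each $z$. By (12) and Proposition 3, the middle expression is at most $2H^2+C\mathcal E$, where
$$
\mathcal E=\sum_{k,z}p_k(z)\frac{\eta_z}{\lambda_z}\frac{(u_k-\bar u_z)^2}{\bar u_z}.
$$
Let $u_*$ be the average of the $u_k$, and put $V=\sum_k(u_k-u_*)^2$. Expanding the identity $\sum_{k,z}(q_k'(z)-p_k(z))(u_k-u_*)=0$ gives
$$
\mathcal E=\sum_z(\lambda_z-\eta_z)(\bar u_z-u_*)\le2H\sqrt V+o(H^2).
$$
The inequality uses (10) and Jensen's bound $\sum_z\lambda_z(\bar u_z-u_*)^2\le V$. On the other hand, $p_k\ge\omega$ gives $\mathcal E\ge(\delta-o(1))V$. Hence $\mathcal E\le CH^2$, which proves (16).

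By (13), $\max_k\|q_k'-p_k\|_1\to0$. So (16) places the Hellinger affinity of $\prod_kq_k'$ and $\prod_kp_k$ between $e^{-CH^2}$ and $e^{-H^2/2}$. Their likelihood ratio is a function of $N$, so this is also the affinity of $\mathcal L(q')$ and $P$.

By Theorem 1, the affinity of $\tilde P$ and $P$ equals $\kappa$ times this quantity, up to $o(1)$. It is therefore bounded away from zero, and it tends to one exactly when $D\to0$. ∎

### 5.3. On the failure of optimality when a spectral statistic has a Poisson limit

**Theorem 3.** *Assume (A), $m_+/m_-=O(1)$ and $T\to\infty$, and fix $\alpha\in(0,1)$. Then the conclusion of Theorem 2 holds if and only if (B) holds.*

*Proof.* Only necessity remains to be shown.

*Step 1: a constraint on all divisible tests.* We use a classical obstruction for threshold functions (Elgot, 1961). Split the bins into two sets and draw two independent null samples on each. For $i,j\in\{1,2\}$, combine sample $i$ of the first set with sample $j$ of the second. Each combination has the null law, and every statistic (1) satisfies
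$$
G_{11}+G_{22}=G_{12}+G_{21}.
$$
Hence no divisible test is below $1/2$ at both $(1,1)$ and $(2,2)$ and above $1/2$ at both $(1,2)$ and $(2,1)$.

Let $\phi^{\rm NP}$ be the Neyman–Pearson test based on $\Lambda$, with critical value $\tau_K$. Any symmetric level $\alpha$ test $\phi$ loses at least $E[\,|\phi^{\rm NP}-\phi|\,|\Lambda-\tau_K|\,]$ in power. Therefore, for every $\gamma>0$,
$$
\beta^{\rm sym}-\beta^{\rm div}\ge\frac\gamma8\Pr\{\Lambda_{11},\Lambda_{22}\le\tau_K-\gamma;\ \ \Lambda_{12},\Lambda_{21}\ge\tau_K+\gamma\}. \tag{17}
$$

*Step 2: the alternative.* If (B) fails, then $\lambda_z\to\ell\in(0,\infty)$ along a subsequence, for some fixed $z$. Since $K\to\infty$ and $m_+/m_-$ is bounded, we may assume that one of two cases holds. Either $m_+\to0$ and $z\ge2$, or $m_-\to\infty$ and $m_+=O(\log K)$.

In both cases $\max_kp_k(z)\to0$. Because $(y+1)\lambda_{y+1}/\lambda_y\in[m_-,m_+]$, every other fixed $\lambda_y$ tends to $0$ or to $\infty$, and at least one tends to $\infty$.

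First consider the means $(1,m_2,\dots,m_K)$, and denote the likelihood ratio of their spectrum by $\Lambda_0$. Let $N^{(k)}$ be the null spectrum without bin $k$. We use Theorem 1.6 of Han and Niles-Weed (2024). It implies that, for $n$ laws with uniformly bounded pairwise $\chi^2$ divergences, replacing one by another law of the same family changes the randomly permuted sample by $O(n^{-1/2})$ in total variation.

Here the divergences $e^{(m_k-m_l)^2/m_l}-1$ are bounded. So the laws of $N^{(k)}$ and $N^{(1)}$ are within $O(K^{-1/2})$, uniformly in $k$. With $\mathbf 1_y$ the spectrum of a single count $y$, every bounded $f$ satisfies
$$
E[N_yf(N)]=\sum_kp_k(y)\,Ef(N^{(k)}+\mathbf 1_y).
$$
It follows that $E|\Lambda_0-\sum_yp(y|1)N_y/\lambda_y|\to0$. Each ratio $N_y/\lambda_y$ has mean one. It tends in probability to $1$ if $\lambda_y\to\infty$, and to $0$ if $\lambda_y\to0$. Thus $\Lambda_0=c_0+c_1N_z+o_P(1)$, with $c_0,c_1>0$.

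Now multiply all these means by $1+T^{-1/2}$. This tilts the law by a function of $\sum_k\nu_k$, which is determined by $N$. For the resulting alternative,
$$
\log\Lambda=W-\tfrac12+\log(c_0+c_1N_z)+o_P(1),\qquad W=\frac{\sum_k\nu_k-T}{\sqrt T}. \tag{18}
$$

*Step 3: applying the constraint.* Order the bins by their null means and assign them alternately to the two sets. The contribution of each set to $(W,N_z)$ is a sum of uniformly negligible independent vectors. Its coordinates converge to $\mathcal N(0,\frac12)$ and Poisson$(\ell/2)$. The limits are independent, being the Gaussian and Poisson parts of an infinitely divisible law. The limit of (18) thus has an everywhere positive density, and $\log\tau_K$ converges to a finite $t$.

Let $l_j=\log(c_0+c_1j)-\frac12$. By strict concavity, $s=(2l_1-l_0-l_2)/4$ is positive. With probability bounded away from zero, both first samples contain no count $z$ and both second samples contain exactly one.

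In the limit, the four values $W_{ij}$ are independent of this event and have full support on the hyperplane $W_{11}+W_{22}=W_{12}+W_{21}$. That hyperplane contains the point
$$
W_{11}=t-l_0-s,\qquad W_{22}=t-l_2-s,\qquad W_{12}=W_{21}=t-l_1+s .
$$
Near it, $\log\Lambda_{11}$ and $\log\Lambda_{22}$ are close to $t-s$, while $\log\Lambda_{12}$ and $\log\Lambda_{21}$ are close to $t+s$. For small $\gamma$, the right-hand side of (17) is therefore bounded away from zero. ∎

***Example II (continued).*** For testing uniformity with $K,T\to\infty$, divisible statistics are asymptotically most powerful against all alternatives exactly when the windows (2) are avoided.

***Example III.*** Condition (A) cannot simply be dropped. Let $m_1=m_2=K$ and let all other means equal one, so that (B) holds. Under the alternative, change the first two means to $K\pm\sqrt K$. With probability tending to one, $\nu_1$ and $\nu_2$ are the two largest frequencies. Hence
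$$
\Lambda=e^{-1}\cosh(X_1-X_2)+o_P(1),\qquad X_i=(\nu_i-K)/\sqrt K .
$$
Place these two bins in different sets. Take both $X_i$ near zero in the first samples, and near a common large value in the second samples. Then (17) gives a non-vanishing loss of power.

## 6. Contiguous alternatives and estimated parameters

We return to the regime of Algeri and Khmaladze (2024). Let the empirical distribution of the bin centres $x_k$ converge weakly to $\mu$, and let
$$
m_k=m(x_k),\qquad \tilde m_k=m_k\bigl[1+h(x_k)/\sqrt K\bigr].
$$
Here $m$ and $h$ are bounded and continuous $\mu$-almost everywhere, and $\inf m>0$.

Let $X$ have law $\mu$ and, given $X$, let $\nu$ be Poisson with mean $m(X)$. Norms and inner products in this section refer to the law of $(X,\nu)$. For a function $f$ of $z$, put
$$
\bar f(x,z)=f(z)-E[f(\nu)\mid X=x],\qquad v(\bar f)=K^{-1/2}\sum_k\bar f(x_k,\nu_k).
$$
Let $\mathcal D$ be the closure of $\{\bar f:f\text{ bounded}\}$. The score of the labelled data is $\psi_h(x,z)=h(x)(z-m(x))$.

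**Proposition 6.** *The projection of $\psi_h$ on $\mathcal D$ equals $\bar g_h$ for a function $g_h$ of at most linear growth, and*
$$
\log\Lambda=v(\bar g_h)-\tfrac12\|\bar g_h\|^2+o_P(1).
$$
*Hence $\beta^{\rm sym}\to\Phi(\|\bar g_h\|+\Phi^{-1}(\alpha))$. This limit equals $\alpha$ if and only if $E[h(X)\mid m(X)]=0$ almost surely.*

*Proof.* The labelled alternatives are contiguous, so $\kappa\to1$. Since $\rho(z)\le Ke^{-d(z)^2}$, we have $Z\subset[0,C\log K]$. Since $\lambda_z\ge Ke^{-m_+}m_-^z/z!$, the Cauchy–Schwarz inequality gives $p_k(Z^c)+\tilde p_k(Z^c)=o(K^{-1/2})$ uniformly in $k$. Consequently,
$$
|\eta_z/\lambda_z-1|\le C(1+z)/\sqrt K\quad\text{on } Z .
$$
Thus $D=O(1)$ and $\varepsilon_K=O(K^{-1/2})$. Proposition 3 and (12) now give $\sqrt K|g(z)|\le C(1+z)$ on $Z$.

Along a subsequence, $\sqrt Kg$ converges pointwise to some $g_h$. Expand $\log u_k=-\log\sum_{z\in Z}p_k(z)e^{g(z)}$ to second order, and use $\lambda(Z^c)\to0$ and dominated convergence. Theorem 1 then gives the stated expansion with this $g_h$.

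For bounded $f$, apply Le Cam's third lemma to $v(\bar f)$, once with $\Lambda$ and once with the likelihood ratio of the labelled data. The limiting shift equals both $\langle\bar f,\bar g_h\rangle$ and $\langle\bar f,\psi_h\rangle$. Hence $\bar g_h$ is the projection, whichever subsequence was chosen.

Finally, for $f=\mathbf 1_{\{\cdot>z\}}$ we have $\langle\bar f,\psi_h\rangle=E[h(X)\,m(X)\,p(z|m(X))]$. By the Weierstrass theorem, these vanish for all $z$ exactly when $E[h(X)\mid m(X)]=0$. ∎

Algeri and Khmaladze (2024, Proposition 6) show that statistics (1) with fixed $g$ have no power against contiguous departures from uniformity. Proposition 6 above identifies the undetectable directions for every null in this regime and for all symmetric tests. They are the directions that average to zero over the level sets of $m$.

Now let $m=m_\theta$ belong to a smooth parametric family. Local changes of $\theta$ correspond to the directions $a^{\sf T}\dot m_\theta/m_\theta$. Let $g^\perp$ be the residual of $\bar g_h$ after regression on the projections of their scores. By Proposition 6 and the Neyman–Pearson lemma, a symmetric test with level $\alpha$ for all $\theta$ has limiting power at most $\Phi(\|g^\perp\|+\Phi^{-1}(\alpha))$.

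Since $g^\perp\in\mathcal D$, it is also orthogonal to the scores themselves. Whenever the expansion in Proposition 2 of Algeri and Khmaladze (2024) applies, estimating $\theta$ therefore leaves $v(g^\perp)$ asymptotically unchanged, and this divisible statistic attains the bound.

## 7. Summary of the main results and final remarks

Under (A) and (B), the log-likelihood ratio of the spectrum is asymptotically a divisible statistic for every alternative that cannot be detected with certainty (Theorem 1 and Proposition 5). Restricting symmetric tests to divisible statistics therefore costs no power, uniformly over all alternatives (Theorem 2). For null means of comparable size that satisfy (A), the only exceptions occur when some fixed spectral statistic has a Poisson limit (Theorem 3).

The optimal statistic depends on the alternative, as any Neyman–Pearson statistic does. The results thus concern the class as a whole, and they agree with the finding of Algeri and Khmaladze (2024) that no one member of it is an omnibus test.

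We have treated Poisson sampling at a fixed level. Multinomial sampling and levels tending to zero are not covered, nor are non-uniform densities with $T/K\to\infty$, for which (A) fails. Example III shows that an extension in the last direction must exclude small groups of bins that can be recognized from their frequencies.
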